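# Optimal query complexity of exact sampling from shape-constrained distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of an unnormalized mass function on $N$ points are needed to draw $m\le N$ exact independent samples, for the five shape-constrained classes of Chewi, Gerber, Lu, Le Gouic and Rigollet. For monotone distributions, their bound $O(\log N+m)$ improves to $(1+o(1))\log N/\log\log N$ for one sample, and to $\Theta(m^{1/3}\log^{2/3}N)$ for $m\ge\log N$. For log-concave distributions, $O(\log\log N+m)$ improves to $\Theta(\log\log N+m^{1/5})$. On a binary tree, the cost of one sample drops from $O(N/\log N)$ to $\Theta(\log N)$. The matching lower bounds hold for all randomized adaptive samplers. We also prove the extension of their envelope lower bounds to randomized algorithms, which they left open, and find the leading constants for monotone distributions.

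## 1 Introduction

Suppose that a distribution $p$ on $[N]=\{1,\dots,N\}$ can be accessed only by evaluating $f=Zp$, where $Z>0$ is unknown. Rejection sampling first builds an upper envelope of $f$ and then tests proposals drawn from it. Chewi et al. (2022a) found the number of queries that a deterministic algorithm needs to build an envelope of mass at most $2Z$. It is $\Theta(\log N)$ for monotone or strictly unimodal targets, $\Theta(\log\log N)$ for cliff-like or log-concave targets, and $\Theta(N/\log N)$ for monotone targets on a binary tree. Each sample then costs $O(1)$ further queries.

These results concern one method of sampling. In this paper we optimize over all methods, and obtain matching upper and lower bounds for the five classes and every sample size $m\le N$. For each class there is a range of $m$ in which the optimum is of smaller order than the earlier bound. The main new tool is a sampler that accepts or rejects a whole Poisson configuration after $O(1)$ expected queries, although the configuration may contain arbitrarily many points.

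The classical way to use fewer queries than samples is the squeeze, which adds a lower envelope (Devroye, 1986). A relative gap $\varepsilon$ between the envelopes leaves about $\varepsilon m$ proposals to be evaluated. Attaining this gap takes a number of pieces proportional to $\varepsilon^{-1}$ for monotone targets and to $\varepsilon^{-1/2}$ for log-concave ones. This leads to the powers $m^{1/2}$ and $m^{1/3}$. Cube-root growth was observed empirically by Gilks and Wild (1992) for adaptive rejection sampling; see Sheldon (2013) for the discrete version. We show that the optimal powers are $m^{1/3}$ and $m^{1/5}$.

Among earlier lower bounds, Achdou et al. (2019) treat adaptive rejection samplers for smooth densities. Chewi et al. (2022b) prove an $\Omega(\log\log\kappa)$ bound for drawing one sample from a univariate log-concave density with condition number $\kappa$. Our $\log\log N$ terms come from their identification argument. Canonne (2015), building on an argument of Har-Peled for summing monotone sequences, proves an $\Omega(\log N/\log\log N)$ bound for testing monotonicity with evaluation queries. This is the closest precedent for our single-sample monotone lower bound.

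## 2 Background on sampling complexity

### 2.1 Queries up to normalization

Logarithms are natural unless a base is shown, and $L=\log N$. Intervals consist of integers. We write $f(A)=\sum_{x\in A}f(x)$, and $\|f\|$ for the total mass. An *input* for a class $\mathcal P$ is a function $f=Zp$ with $p\in\mathcal P$ and $Z>0$.

Algorithms may be adaptive and randomized, and they use exact real arithmetic. The *cost* of an algorithm is the supremum over inputs of its expected number of queries. Other computation is not charged.

**Definition 1.** The *sampling complexity* $S_m(\mathcal P)$ is the infimum of the costs of algorithms whose output has law exactly $p^{\otimes m}$ on every input. The quantity $\widetilde S_m(\mathcal P)\le S_m(\mathcal P)$ is defined in the same way, but allows the output law to be within total variation distance $1/4$ of $p^{\otimes m}$.

Given an envelope $u\ge f$, ordinary rejection sampling uses $\|u\|/\|f\|$ expected queries per sample. Let $D_r(\mathcal P)$ be the deterministic query complexity of finding $u\ge f$ with $\|u\|\le r\|f\|$. Chewi et al. (2022a) study $D_2$, which gives the bound $S_m\le D_2+2m$.

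### 2.2 Rejection of whole configurations

For $g\ge0$, let $\operatorname{Poi}(g)$ be the law of a vector $\omega$ whose coordinates $\omega(x)$ are independent Poisson variables with means $g(x)$.

It suffices to simulate $\operatorname{Poi}(g)$ for a multiple $g$ of $f$ with $\|g\|\ge4m$. Indeed, list $\omega(x)$ copies of each $x$ in uniformly random order. Given its length, the list is i.i.d. from $p$. By Chebyshev's inequality it has at least $m$ entries with probability at least $1/2$. We repeat until this happens and return the first $m$ entries.

If $a\ge g$ is known, *thinning* (Lewis and Shedler, 1979) simulates $\operatorname{Poi}(g)$ with at most $\|a\|$ expected queries: draw from $\operatorname{Poi}(a)$ and keep each copy of $x$ with probability $g(x)/a(x)$. The next theorem, proved in Appendix A, needs far fewer queries when $g/a$ is monotone and close to one.

**Theorem 1.** *Let $K$ be a finite interval. Let $a:K\to(0,\infty)$ and $t\in[0,1]$ be known, with $t^2\|a\|\le1$. Suppose that $g=ae^{-\varphi}$ for an unknown nondecreasing $\varphi:K\to[0,t]$. Then Algorithm 1 below returns an exact sample from $\operatorname{Poi}(g)$ after $O(1)$ expected queries to $g$.*

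A squeeze between $ae^{-t}$ and $a$ has constant cost only when $t\|a\|=O(1)$. Replacing $t$ by $t^2$ is what improves the exponents.

## 3 Results for shape-constrained discrete distributions

Our main result is the following. The classes are defined in Sections 3.1 and 3.2, and the proof is in Appendix B.

**Theorem 2.** *There are absolute constants $c,C,N_0>0$ such that, for every class in Table 1, every $N\ge N_0$ and every $1\le m\le N$,*
$$c\,\rho(N,m)\le\widetilde S_m\le S_m\le C\,\rho(N,m).$$

**Table 1.** Query complexity of $m$ samples, with $L=\log N$. The middle column is from Chewi et al. (2022a), whose sampler costs $O(D_2+m)$.

| Class | Order of $D_2$ | Optimal rate $\rho(N,m)$ |
|---|---|---|
| monotone | $L$ | $L/\log\bigl(1+(L/m)^{1/3}\bigr)$ |
| strictly unimodal | $L$ | $L+m^{1/3}L^{2/3}$ |
| cliff-like | $\log L$ | $\log L+\log m$ |
| discrete log-concave | $\log L$ | $\log L+m^{1/5}$ |
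| monotone on a binary tree | $N/L$ | $(m/L)\log^2(NL/m)$ |

In particular, exact sampling costs only a constant factor more than sampling with error $1/4$. The upper bounds use four routines.

> **Algorithm 1: Batch rejection** (in the setting of Theorem 1).
>
> For a configuration $\omega$, put $W(J)=\sum_{x\in J}(a(x)-\omega(x))$. Let $M=M(\omega)$ be the maximum of $|W(J)|$ over suffixes $J$ of $K$. Put $J_s=\{x:\varphi(x)>s\}$, which is a suffix, possibly empty.
>
> 1. Draw $\omega$ with probability proportional to $e^{tM(\omega)}\operatorname{Poi}(a)(\omega)$. This takes no queries.
> 2. Draw a unit-rate Poisson process on the real rectangle $(0,t)\times(-M,M)$.
> 3. For each of its points $(s,v)$, start a binary search for $J_s$. Stop as soon as it is known whether $v>W(J_s)$, by the rule in Appendix A.
> 4. Return $\omega$ if no point satisfies $v>W(J_s)$. Otherwise restart.

> **Algorithm 2: Poisson sampling on a block** ($g$ nonincreasing on $K=[x,y]$, with $|K|$ a power of two).
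>
> 1. If $|K|g(x)\le1$, use thinning with the constant envelope $g(x)$ and stop.
> 2. Set $a_K\equiv g(x)$. In the log-concave version, if $|K|\ge2$, set instead $a_K(z)=g(x)\bigl(g(x+1)/g(x)\bigr)^{z-x}$.
> 3. Set $t_K=\log(a_K(y)/g(y))$, with $t_K=\infty$ if $g(y)=0$.
> 4. If $t_K^2|K|g(x)\le1$, run Algorithm 1 with $a_K$ and $t_K$. Otherwise recurse independently on the two halves of $K$.

> **Algorithm 3: Geometric envelope** ($f$ nonincreasing, $b>1$, shift $U\in[0,1)$).
>
> 1. Query $1$ and the points $\lceil b^{i+U}\rceil\le N$, for integers $i\ge0$.
> 2. Set $u(x)$ equal to the value of $f$ at the largest queried point not exceeding $x$.

> **Algorithm 4: Descent in a tree of depth $\ell$** (with a parameter $d\le\ell$).
>
> 1. Query and store the values at all vertices of depth at most $d$.
> 2. Choose a target depth uniformly from $\{0,\dots,\ell\}$ and start at the root.
> 3. From a vertex $x$ above the target depth, move to each child $x'$ with probability $f(x')/f(x)$. With the remaining probability, abandon the trial.
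> 4. If the target depth is reached, output the current vertex. Repeat from step 2 until there are $m$ outputs.

Several ingredients are classical. The acceptance event in Algorithm 1 is the Poisson coin of Beskos, Papaspiliopoulos and Roberts (2006). Algorithm 2 uses adaptive bisection in the manner of Birman and Solomyak (1967). Geometric partitions go back to Birgé (1987), and Chewi et al. (2022a) use base two. Random descent in trees appears in Knuth (1975) and Jerrum, Valiant and Vazirani (1986).

### 3.1 Structured distributions on a linearly ordered set

**Definition 2.** A distribution $p$ on $[N]$ is:

- *monotone* if it is nonincreasing;
- *strictly unimodal* if it strictly increases up to some point and strictly decreases afterwards;
- *cliff-like* if it is uniform on $[\nu]$ for some $\nu\le N$;
- *discrete log-concave* if it has a mode at $1$ and $p=e^{-V}$ for a convex $V:\mathbb R\to\mathbb R\cup\{\infty\}$.

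The monotone rate has two regimes. It is of order $m^{1/3}L^{2/3}$ when $m\ge L$. For smaller samples we also obtain the leading constant.

**Theorem 3.** *For monotone distributions, as $L/m\to\infty$,*
$$S_m=(1+o(1))\,\frac{L}{\log(L/m)}.$$

**Remark.** The powers $m^{1/3}$ and $m^{1/5}$ are $m$ times the familiar squared estimation rates $m^{-2/3}$ and $m^{-4/5}$ under these shape constraints. Our lower bounds use local perturbations of the kind used in estimation theory (Birgé, 1987).

### 3.2 Monotone on a binary tree

**Definition 3.** Consider the complete binary tree of depth $\ell$, with $N=2^{\ell+1}-1$ vertices. A distribution on its vertices is *monotone* if the mass of each internal vertex is at least the sum of the masses of its children.

For $m\le\sqrt N$, Theorem 2 gives $S_m=\Theta(m\log N)$. One exact sample is therefore exponentially cheaper than an envelope of constant ratio.

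## 4 Application to randomized envelopes

Chewi et al. (2022a, Section 2.2) leave open whether their lower bounds hold for randomized algorithms. There are two natural formulations.

- Let $B_r$ be the infimal cost of outputting a function $u$ that satisfies $u\ge f$ and $\|u\|\le r\|f\|$ with probability at least $2/3$.
- Let $R_r$ be the infimal cost when $u\ge f$ must hold for every random seed and $\mathbb E\|u\|\le r\|f\|$.

Clearly $B_r\le D_r$ and $R_r\le D_r$, and Markov's inequality gives $B_{3r}\le R_r$. Our lower-bound tools settle both formulations. The proofs are in Appendix C.

**Theorem 4.** *Fix $r>1$. For every class in Table 1, $B_r$ and $R_r$ are $\Omega_r$ of the rate in the middle column. Hence $B_2$ and $R_2$ have the same order as $D_2$.*

Randomness does change the leading constant.

**Theorem 5.** *Fix $r>1$, and let $b>r$ solve $(b-1)/\log b=r$. For monotone distributions,*
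$$D_r=\log_rN+O_r(1),\qquad R_r=\log_bN+O_r(1).$$

For $r=2$ we have $b\approx3.513$, so randomization saves about $45\%$ of the queries.

## 5 Conclusion and outlook

The query complexity of sampling from these five classes is now known up to absolute constants for all $m\le N$. Our bounds count queries only. We have not bounded the time needed to draw the tilted proposal in Algorithm 1, and an efficient implementation would be useful. It would also be interesting to treat monotone distributions on $[N]^d$. There the possible level sets are no longer nested, so the martingale argument below does not apply.

## References

- J. Achdou, J. C. Lam, A. Carpentier and G. Blanchard (2019). A minimax near-optimal algorithm for adaptive rejection sampling. *ALT*. arXiv:1810.09390.
- A. Beskos, O. Papaspiliopoulos and G. O. Roberts (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12.
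- L. Birgé (1987). Estimating a density under order restrictions: nonasymptotic minimax risk; and On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15.
- M. Sh. Birman and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- C. L. Canonne (2015). Big data on the rise? Testing monotonicity of distributions. *ICALP*. arXiv:1501.06783.
- S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet (2022a). Rejection sampling from shape-constrained distributions in sublinear time. *AISTATS*. arXiv:2105.14166.
- S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet (2022b). The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*. arXiv:2105.14163.
- L. Devroye (1986). *Non-Uniform Random Variate Generation*. Springer.
- W. R. Gilks and P. Wild (1992). Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.* 41.
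- M. Jerrum, L. Valiant and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.
- D. E. Knuth (1975). Estimating the efficiency of backtrack programs. *Math. Comp.* 29.
- P. A. W. Lewis and G. S. Shedler (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* 26.
- D. R. Sheldon (2013). Discrete adaptive rejection sampling. Technical report UM-CS-2013-012, University of Massachusetts.

## Appendix A. Guarantees for batch rejection

### A.1 Proof of Theorem 1

All expectations below are under $\operatorname{Poi}(a)$. For a subinterval $I$ of $K$, let $M_I$ be the maximum of $|W(J)|$ over suffixes $J$ of $I$, including the empty one. Thus $M=M_K$.

**Moment bounds.** As $J$ grows through the suffixes of $I$, $W(J)$ is a martingale with terminal variance $a(I)$. Doob's $L^2$ inequality gives
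$$\mathbb E M_I^2\le4a(I).\tag{1}$$
The same inequality, applied to the submartingales $e^{\pm tW(J)}$, gives
$$\mathbb Ee^{2tM}\le4\,\mathbb Ee^{2tW(K)}+4\,\mathbb Ee^{-2tW(K)}\le8\exp\bigl(\|a\|(e^{2t}-1-2t)\bigr)\le8e^5.\tag{2}$$
Here we used $e^{2t}-1-2t\le5t^2$ for $t\in[0,1]$. In particular, $\Gamma=\mathbb Ee^{tM}$ is finite and step 1 is well defined.

**Exactness.** Put
$$H=\int_0^tW(J_s)\,ds=\sum_{x\in K}\varphi(x)\bigl(a(x)-\omega(x)\bigr).$$
The part of the rectangle where $v>W(J_s)$ has area $tM-H$. Hence a round proposes and accepts $\omega$ with probability
$$\Gamma^{-1}e^{tM}\operatorname{Poi}(a)(\omega)\,e^{H-tM}=\Gamma^{-1}e^{H}\operatorname{Poi}(a)(\omega).$$
As a function of $\omega$, this is proportional to $\prod_x(a(x)e^{-\varphi(x)})^{\omega(x)}/\omega(x)!$. The output therefore has law $\operatorname{Poi}(g)$. Since $\mathbb EH=0$, Jensen's inequality shows that a round accepts with probability at least $1/\Gamma$.

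**The search.** Fix $s$ and set $I_0=K$. At stage $j$, let $I_j$ be the interval of points whose membership in $J_s$ is undetermined. Query a weighted median $z$ of $I_j$, chosen so that the parts of $I_j$ strictly to its left and right each have $a$-mass at most $a(I_j)/2$.

The query reveals $\varphi(z)=\log(a(z)/g(z))$. If $\varphi(z)>s$, let $I_{j+1}$ be the left part; otherwise let it be the right part. The intervals $I_j=I_j(s)$ do not depend on $\omega$ or $v$, and
$$a(I_j)\le2^{-j}\|a\|.$$

Let $T_j$ be the set of points known at stage $j$ to lie in $J_s$. Then $J_s$ is the disjoint union of $T_j$ and a suffix of $I_j$, so
$$|W(J_s)-W(T_j)|\le M_{I_j}.$$
The search stops when $I_j$ is empty or $|v-W(T_j)|>M_{I_j}$. In either case the comparison of $v$ with $W(J_s)$ is decided.

**Cost.** Given $\omega$ and $s$, a query is made at stage $j$ only for $v$ in a set of length at most $2M_{I_j(s)}$. The expected number of queries in one round is therefore at most
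$$\frac2\Gamma\int_0^t\sum_{j\ge0}\mathbb E\bigl[e^{tM}M_{I_j(s)}\bigr]\,ds.$$
Rounds are i.i.d., and their expected number is at most $\Gamma$. By Wald's identity, Cauchy–Schwarz, (1) and (2), the expected total is at most
$$4\sqrt{8e^5}\;t\sqrt{\|a\|}\sum_{j\ge0}2^{-j/2}=O(1).\qquad\blacksquare$$

### A.2 The cost of a block

**Lemma 6.** *Let $g\ge0$ be nonincreasing on an interval $I$ whose length is a power of two, and put $\Lambda=|I|\,g(\min I)$. Algorithm 2 samples $\operatorname{Poi}(g)$ on $I$ with $O(1+\Lambda^{1/3})$ expected queries. If $-\log g$ is convex, its log-concave version uses $O(1+\Lambda^{1/5})$ expected queries.*

*Proof.* Suppose that step 4 calls Algorithm 1 on $K=[x,y]$. Then $|K|g(x)>1$, so $t_K<1$ and $g>0$ on $K$. Also $\|a_K\|\le|K|g(x)$. The function $\log(a_K/g)$ is nondecreasing from $0$ to $t_K$, by monotonicity in the first version and by convexity in the second. So Theorem 1 applies.

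Singletons are never split, so the recursion ends. Its output is exact because Poisson configurations on disjoint sets are independent. Every interval visited costs $O(1)$ expected queries. It remains to count the intervals that are split, which are those with
$$\min(t_K,1)^2\,|K|\,g(x)>1.\tag{3}$$
There are none if $\Lambda\le1$, so assume $\Lambda>1$. Put $g_0=g(\min I)$. At depth $j$ of the recursion, intervals have length $w=2^{-j}|I|$. Write $\Lambda_j=wg_0=2^{-j}\Lambda$.

*Monotone case.* By (3), a split interval at depth $j$ satisfies
$$\sqrt{g(x)}-\sqrt{g(y)}=\sqrt{g(x)}\,(1-e^{-t_K/2})\ge\tfrac13\sqrt{g(x)}\min(t_K,1)>\frac1{3\sqrt w}.$$
These drops occur on disjoint intervals and sum to at most $\sqrt{g_0}$. So at most $3\Lambda_j^{1/2}$ intervals are split at depth $j$.

*Log-concave case.* Put $V=\log(g_0/g)$ and $\sigma(z)=V(z+1)-V(z)$. Within the support of $g$, the slopes $\sigma$ are nonnegative and nondecreasing.

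Fix an integer $h\ge0$. Let $x_1<\dots<x_k$ be the left endpoints of the split intervals at depth $j$ that satisfy $h\le V(x_i)<h+1$, and suppose $k\ge1$. Set $\varepsilon=(\Lambda_je^{-h})^{-1/2}$. By (3), $\varepsilon<1$ and each of these intervals has $t_K>\varepsilon$.

For $i\le k-2$, the interval $K$ starting at $x_i$ gives
$$\varepsilon<t_K=\sum_{z=x_i}^{x_i+w-2}\bigl(\sigma(z)-\sigma(x_i)\bigr)\le w\bigl(\sigma(x_{i+1})-\sigma(x_i)\bigr).$$
Hence $V(x_{i+1})-V(x_i)\ge w\sigma(x_i)\ge(i-1)\varepsilon$ for $i\le k-1$. Summing gives $\varepsilon(k-1)(k-2)/2<1$, and so
$$k\le2+\sqrt{2/\varepsilon}\le4\Lambda_j^{1/4}e^{-h/4}.$$
Summing over $h$, we find that $O(\Lambda_j^{1/4})$ intervals are split at depth $j$.

Finally, depth $j$ contains at most $2^j$ intervals. For $\kappa\in\{1/2,1/4\}$, splitting the sum where its two terms cross gives
$$\sum_{j\ge0}\min\bigl\{2^j,(2^{-j}\Lambda)^\kappa\bigr\}=O\bigl(\Lambda^{\kappa/(1+\kappa)}\bigr).$$
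The resulting exponents are $1/3$ and $1/5$. $\blacksquare$

## Appendix B. Proofs of the complexity bounds

We prove Theorems 2 and 3 class by class. Throughout, $N$ is sufficiently large, and inputs on $[N]$ are extended by zero outside $[N]$. We begin with two lower-bound tools, which are versions of the standard coupling and decision-tree arguments.

**Lemma 7.** *Let $f$ be an input, and let $F$ be a finitely supported random input with $\mathbb P(F(x)\ne f(x))\le1/k$ for every $x$. Write $p$ and $p_F$ for their normalizations.*

*(a) If $\operatorname{TV}(p^{\otimes m},p_F^{\otimes m})\ge\tau$ always, then $S_m\ge\tau k$ and $\widetilde S_m\ge(\tau-1/2)k$.*

*(b) If $\mathbb P(F\le u)\le1/6$ for every $u\ge f$ with $\|u\|\le r\|f\|$, then $B_r\ge k/6$.*

*Proof.* Run an algorithm of cost $n$ on $f$ and on $F$ with the same seed, independent of $F$. The runs coincide unless the run on $f$ queries a point where the inputs differ. This has probability at most $n/k$.

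For a sampler with error $\eta$, the triangle inequality gives $\tau\le2\eta+n/k$, which proves (a).

For (b), the output on $f$ is independent of $F$, so it dominates $F$ with probability at most $1/3+1/6$. The output on $F$ must dominate $F$ with probability at least $2/3$. Thus $n/k\ge1/6$. $\blacksquare$

To apply (a), suppose that $f'$ agrees with $f$ outside a set $A$, and let $p'$ be its normalization. Write $\alpha=p(A)$ and $f'(A)=(1+\gamma)f(A)$. Then
$$\alpha\le\tfrac12,\quad|\gamma|\le1,\quad m\alpha\gamma^2\ge200\quad\Longrightarrow\quad\operatorname{TV}(p^{\otimes m},p'^{\otimes m})\ge\tfrac34.\tag{4}$$
Indeed, $p'(A)/p(A)=(1+\gamma)/(1+\gamma\alpha)$ is at most $2$ and differs from $1$ by at least $|\gamma|/3$. Therefore
$$h^2:=\sum_x\bigl(\sqrt{p(x)}-\sqrt{p'(x)}\bigr)^2\ge\bigl(\sqrt{p(A)}-\sqrt{p'(A)}\bigr)^2\ge\frac{\alpha\gamma^2}{60}.$$
The distance between the products is at least $1-(1-h^2/2)^m\ge1-e^{-5/3}>3/4$.

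**Lemma 8.** *Let $(f_\theta)_{\theta\in\Theta}$ be a finite family of inputs taking at most three distinct values at each point. Suppose that each possible output is declared correct for at most a fraction $\pi$ of the indices. An algorithm that is correct with probability at least $1/12$ on every $f_\theta$ has cost at least $\frac1{24}\log_3\frac1{24\pi}$.*

*Proof.* Let $n$ be the cost. By Markov's inequality, the algorithm gives a correct output within $24n$ queries with probability at least $1/24$. Some fixed seed therefore does so for at least a fraction $1/24$ of the indices. Its truncated decision tree has at most $3^{24n}$ leaves, so $3^{24n}\pi\ge1/24$. $\blacksquare$

### B.1 Monotone distributions

Put $y=L/m$. For any fixed $y_0\ge2$, the claimed rate is of order $L/\log y$ when $y\ge y_0$, and of order $m^{1/3}L^{2/3}\gtrsim L$ when $y\le y_0$.

#### B.1.1 Upper bound

**Many samples.** Query the powers of two and compute $Q=\sum_{2^i\le N}2^if(2^i)$. Then $\|f\|\le Q\le2\|f\|$. This is immediate for $f=\mathbf 1_{[\nu]}$, and every monotone input is a nonnegative combination of such indicators.

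Set $g=8mf/Q$, so that $\|g\|\ge4m$. Apply Lemma 6 independently to the $O(L)$ blocks $[2^i,2^{i+1})$. Their parameters $\Lambda_i$ sum to $8m$. Section 2.2 and Hölder's inequality give
$$S_m\lesssim\sum_i\bigl(1+\Lambda_i^{1/3}\bigr)\lesssim L+m^{1/3}L^{2/3}.\tag{5}$$

**Few samples.** If $U=0$ or $U$ is uniform, Algorithm 3 makes at most $1+\log_bN$ expected queries. Its output satisfies $u\ge f$, and we claim that
$$\|u\|\le b\|f\|\quad(U=0),\qquad\mathbb E\|u\|\le\frac{b-1}{\log b}\|f\|\quad(U\text{ uniform}).\tag{6}$$
By linearity, it suffices to take $f=\mathbf 1_{[\nu]}$. Let $z$ be the smallest number $b^{i+U}$ exceeding $\nu$. The envelope vanishes from $\lceil z\rceil$ onwards, so $\|u\|\le z$. If $U=0$, then $z\le b\nu$. If $U$ is uniform, then $\log_b(z/\nu)$ is uniform between $0$ and $1$. This proves (6).

Take $U=0$ and $b=y/\log^2y$, and use ordinary rejection sampling. As $y\to\infty$,
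$$S_m\le1+\frac L{\log b}+mb=(1+o(1))\frac L{\log y}.$$

#### B.1.2 Lower bound

Like Chewi et al. (2022a), we use the reference input $f(x)=1/x$, for which $L\le\|f\|\le L+1$.

**Few samples.** For an integer $b\ge2$, put $k=\lfloor\log_bN\rfloor$ and $A_i=[b^i,b^{i+1})$ for $0\le i<k$. Let $f_i$ equal $b^{-i}$ on $A_i$ and $f$ elsewhere. Each $f_i$ is monotone, and
$$f_i(A_i)=b-1,\qquad f(A_i)\le1+\log b.\tag{7}$$

Take $b=\lceil y\log y\rceil$ and let $y\to\infty$. Under $f$, the probability that some sample lies in $A_i$ is at most $(1+\log b)/y=o(1)$. Under $f_i$, the probability that none does is at most
$$\Bigl(1+\frac{b-1}{L+1}\Bigr)^{-m}\le\Bigl(1+\frac{m(b-1)}{L+1}\Bigr)^{-1}=o(1).$$
Apply Lemma 7(a) with $F$ uniform among the $f_i$ and $\tau=1-o(1)$. Since $y\le L$, we have $k\sim L/\log y$. Thus
$$S_m\ge(1-o(1))\frac L{\log y},\qquad\widetilde S_m\ge\Bigl(\frac12-o(1)\Bigr)\frac L{\log y}.$$
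This completes the proof of Theorem 3, and covers $y\ge y_0$ for a large constant $y_0$.

**Many samples.** Let $c>0$ be a small constant and suppose $m\ge c^{-3}L$. Let $q$ be the largest power of two not exceeding $c(m/L)^{1/3}$. Since $q\le N^{1/3}$, there are $\Omega(L)$ intervals $[2^j,2^{j+1})\subseteq[N]$ with $2^j\ge2q$. Cut each into $q$ equal pieces.

On a piece $A=[x,x+w)$, where $w=2^j/q\ge2$, replace $f(z)$ by $(1/z+1/x)/2$. The resulting input is strictly decreasing. We have $1/(2q)\le f(A)\le1/q$, and the added mass is
$$\frac12\sum_{i=0}^{w-1}\frac{i}{x(x+i)}\ge\frac{w(w-1)}{4^{j+2}}\ge\frac1{32q^2}.$$
In the notation of (4), it follows that
$$\frac1{2q(L+1)}\le\alpha\le\frac12,\qquad\frac1{32q}\le\gamma\le1.$$
Thus $m\alpha\gamma^2\gtrsim m/(q^3L)\ge c^{-3}$, and (4) applies once $c$ is small enough. Lemma 7(a), with a uniformly chosen piece, gives
$$\widetilde S_m\gtrsim qL\gtrsim m^{1/3}L^{2/3}.$$

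**The remaining range.** If $L/y_0<m<c^{-3}L$, discarding samples gives $\widetilde S_m\ge\widetilde S_{\lfloor L/y_0\rfloor}\gtrsim L$. This is the claimed order. $\blacksquare$

### B.2 Strictly unimodal distributions

#### B.2.1 Upper bound

A binary search comparing adjacent values finds the mode in $O(L)$ queries. Form dyadic blocks moving away from the mode on each side, and let $Q$ be the sum of the two estimates from B.1.1. The proof of (5) then applies unchanged.

#### B.2.2 Lower bound

The inputs in the many-sample part of B.1.2 are strictly decreasing. They give the bound $\Omega(m^{1/3}L^{2/3})$ when $m\ge c^{-3}L$. It remains to prove $\Omega(L)$ for all $m$.

For $\theta\in[N]$, put
$$f_\theta(x)=\begin{cases}x,&x<\theta,\\100N^2,&x=\theta,\\N+1-x,&x>\theta.\end{cases}\tag{8}$$
These inputs are strictly unimodal and take at most three values at each point. The first output of a sampler with error $1/4$ equals $\theta$ with probability at least $0.99-0.25$. Lemma 8 with $\pi=1/N$ gives $\widetilde S_m\gtrsim L$. $\blacksquare$

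### B.3 Cliff-like distributions

#### B.3.1 Upper bound

Let the support be $[\nu]$. A binary search over exponents finds a power of two $w$ with $w\le\nu<2w$ in $O(\log L)$ queries. Another $\lceil\log_2m\rceil$ bisections give $\nu_-\le\nu\le\nu_+$ with $\nu_+-\nu_-\le w/m$.

Propose uniformly from $[\nu_+]$ and accept the points of the support. Only proposals above $\nu_-$ need a query. The expected number of queries per sample is $(\nu_+-\nu_-)/\nu\le1/m$.

#### B.3.2 Lower bound

First take $f_\theta=\mathbf 1_{[4^\theta]}$ for $1\le\theta\le\lfloor\log_4N\rfloor$. An exact sample lies in $(4^{\theta-1},4^\theta]$ with probability $3/4$. These intervals are disjoint, so Lemma 8 gives $\widetilde S_m\gtrsim\log L$.

Next take $w=\lfloor N/m\rfloor$ and $f_\theta=\mathbf 1_{[\theta w]}$ for $\theta\in[m]$. The largest of $m$ exact samples lies in $((\theta-1)w,\theta w]$ with probability $1-(1-1/\theta)^m\ge1-1/e$. Lemma 8 with $\pi=1/m$ gives $\widetilde S_m\ge\frac1{24}\log_3(m/24)$.

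Together these bounds yield $\widetilde S_m\gtrsim\log L+\log m$. $\blacksquare$

### B.4 Discrete log-concave distributions

#### B.4.1 Upper bound

Normalize so that $f(1)=1$, and write $f=e^{-V}$. As in Chewi et al. (2022a), we first locate the scale: $O(\log L)$ queries find the largest power of two $w$ with $V(w)\le1$. Then $\|f\|\ge w/e$. For $i\ge1$ and $x>2wi$, convexity gives
$$V(x)\ge\frac{x-1}{2w-1}\,V(2w)\ge i.$$

Set $g=4emf/w$, so that $\|g\|\ge4m$. For $i\ge0$, on the block $(2wi,2w(i+1)]$, the function $g$ has a known constant envelope of total mass $8em\,e^{-i}$.

Use the log-concave version of Algorithm 2 on the blocks with $i<\lceil\log m\rceil$. By Lemma 6 they cost
$$O\Bigl(\log m+m^{1/5}\sum_{i\ge0}e^{-i/5}\Bigr)=O(m^{1/5}).$$
The envelopes on the remaining blocks have total mass $O(1)$, so thinning handles them with $O(1)$ expected queries. Section 2.2 now gives $S_m\lesssim\log L+m^{1/5}$.

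#### B.4.2 Lower bound

Cliff-like distributions are log-concave, so $\widetilde S_m\gtrsim\log L$. Let $k=\lfloor cm^{1/5}\rfloor$ for a small constant $c$. We may assume $k\ge6$, since otherwise the preceding bound suffices.

Take $f=e^{-V}$ with $V(x)=(x/N)^2$, and put $w=\lfloor N/k\rfloor\ge2$. For $i\in[k]$, replace $V$ between $(i-1)w$ and $iw$ by its chord. The new potential is convex and nondecreasing on the positive axis. The corresponding input differs from $f$ only on $A_i=((i-1)w,iw]$.

At the point $(i-1)w+j$, the potential increases by $j(w-j)/N^2\le1$. The average increase over $A_i$ is $(w^2-1)/(6N^2)\gtrsim k^{-2}$. Since $1/e\le f\le1$ on $[N]$, the parameters in (4) satisfy
$$\frac1{2ek}\le\alpha\le\frac ek\le\frac12,\qquad k^{-2}\lesssim-\gamma\le1.$$
Hence $m\alpha\gamma^2\gtrsim m/k^5\ge c^{-5}$. For small $c$, (4) and Lemma 7(a) give $\widetilde S_m\ge k/4\gtrsim m^{1/5}$. $\blacksquare$

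### B.5 Monotone on a binary tree

Write $|x|$ for the depth of $x$. Let $s$ be the least positive integer with $s2^s\ge2^\ell\ell/m$, and put $d=\ell-s$.

Because $1\le m\le N$, we have $s\le\ell$ and $s2^s\ge\ell/2$. In particular, $s\to\infty$ with $N$, uniformly in $m$. Minimality then gives $s2^s<4\cdot2^\ell\ell/m$, so
$$s\asymp\log(NL/m),\qquad\frac{ms}{4\ell}<2^d\le\frac{ms}\ell.\tag{9}$$
We must show that the complexity has order $ms^2/\ell$.

#### B.5.1 Upper bound

Let $\mu_j$ be the total mass of $f$ at depth $j$. Monotonicity gives $\mu_0\ge\mu_1\ge\dots\ge\mu_\ell$.

In Algorithm 4 the transition probabilities telescope, so a trial outputs $x$ with probability $f(x)/((\ell+1)\mu_0)$. The outputs are therefore i.i.d. from $p$, and a trial succeeds with probability $\|f\|/((\ell+1)\mu_0)$.

New queries occur only at vertices of depth $j\ge d$, and only when the target depth exceeds $j$. Their expected number in one trial is at most
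$$\frac{2s}{\ell+1}\sum_{j=d}^{\ell-1}\frac{\mu_j}{\mu_0}\le\frac{2s}{\ell+1}\cdot\frac s\ell\cdot\frac{\|f\|}{\mu_0}.$$
Each sample thus costs at most $2s^2/\ell$ new queries in expectation. By (9),
$$S_m\le2^{d+1}+2ms^2/\ell\le4ms^2/\ell.$$

#### B.5.2 Lower bound

Let $\theta$ specify a leaf below each vertex of depth $d$. Put $f_\theta(x)=2^{-|x|}$ for $|x|\le d$. Below depth $d$, let $f_\theta$ equal $2^{-d}$ on the paths to the chosen leaves and zero elsewhere. These inputs are monotone, take at most two values at each vertex, and have mass one at every depth.

Call a vertex *deep* if its depth is at least $d+s/2$. Declare a list of vertices correct for $\theta$ if it lies in the support of $f_\theta$ and contains a deep vertex in at least a fraction $1/20$ of the subtrees rooted at depth $d$. Each such vertex fixes at least $s/2$ binary choices on the path in its subtree. A given list is therefore correct for at most a fraction $\pi=2^{-s2^d/40}$ of the indices.

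There are at least $(s+1)/2$ deep levels. So an exact sample is a deep vertex of a given subtree with probability at least
$$2^{-d}\frac{s+1}{2(\ell+1)}\ge2^{-d}\frac s{2\ell}\ge\frac1{2m}.$$
The fraction of subtrees that receive a deep vertex among $m$ samples has mean at least $1-e^{-1/2}>0.39$. It is thus at least $1/20$ with probability at least $0.34$.

A sampler with error $1/4$ is therefore correct with probability at least $0.09>1/12$. Lemma 8 and (9) give
$$\widetilde S_m\gtrsim s2^d\gtrsim ms^2/\ell.\qquad\blacksquare$$

## Appendix C. Details for randomized envelopes

### C.1 Proof of Theorem 4

Since $R_r\ge B_{3r}$, it suffices to bound $B_r$ for each fixed $r$ and large $N$.

**Monotone.** Use the inputs $f$ and $f_i$ from (7), with $b$ a large constant. The differences $f_i-f$ are nonnegative, have disjoint supports, and have mass at least $b-2-\log b$. A function $u\ge f$ with $\|u\|\le r\|f\|$ therefore dominates at most
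$$\frac{(r-1)(L+1)}{b-2-\log b}$$
of the $f_i$. This is at most $\lfloor\log_bN\rfloor/6$ if $b$ is large enough in terms of $r$. Lemma 7(b) gives $B_r=\Omega_r(L)$.

**Strictly unimodal.** A successful output for an input in (8) is nonnegative, has mass at most $101rN^2$, and is at least $100N^2$ at $\theta$. So one output succeeds for at most $2r$ indices. Lemma 8 gives $B_r=\Omega_r(L)$.

**Cliff-like and log-concave.** Fix an integer $b>r$ and take $f_\theta=\mathbf 1_{[b^\theta]}$ for $1\le\theta\le\lfloor\log_bN\rfloor$. Success requires $b^\theta\le\|u\|\le rb^\theta$, which determines $\theta$. Lemma 8 gives $B_r=\Omega_r(\log L)$.

**Binary tree.** Put $d=\ell-\lceil\log_2(6r\ell)\rceil$. We use the hard inputs of Chewi et al. (2022a). Let $f(x)=2^{-|x|}$ for $|x|\le d$ and $f(x)=0$ otherwise, so that $\|f\|=d+1\le\ell$. Obtain $F$ by assigning the value $2^{-d}$ to the vertices below depth $d$ on the path to a uniformly random leaf.

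Each value changes with probability at most $2^{-d}$. A function $u\ge0$ of mass at most $r\ell$ is at least $2^{-d}$ on at most $r\ell2^d\le2^\ell/6$ leaves. Lemma 7(b) gives $B_r\ge2^d/6=\Omega(N/(rL))$. $\blacksquare$

### C.2 Proof of Theorem 5

#### C.2.1 Upper bound

Apply (6), with base $r$ and $U=0$ for $D_r$, and with base $b$ and uniform $U$ for $R_r$.

#### C.2.2 Lower bound

Run the algorithm on $f(x)=1/x$ with a fixed seed. It must query $1$, since otherwise $f(1)$ could be raised above the output without changing the run. Let its distinct queries be $1=x_1<\dots<x_n$. Put $x_{n+1}=N+1$ and $t_i=\log(x_{i+1}/x_i)$, so that $\sum_it_i\ge L$.

The function equal to $1/x_i$ on each $[x_i,x_{i+1})$ is monotone and gives the same answers. The output must dominate it, so
$$\|u\|\ge\sum_{i=1}^n(e^{t_i}-1).\tag{10}$$

**Randomized algorithms.** The tangent line at $\log b$ gives
$$e^t-1\ge b-1+b(t-\log b)=bt-(b-r)\log b.$$
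Taking expectations in (10),
$$r(L+1)\ge\mathbb E\|u\|\ge bL-(b-r)(\log b)\,\mathbb En.$$
Hence $\mathbb En\ge\log_bN-r/((b-r)\log b)$.

**Deterministic algorithms.** Consider the input equal to $1$ at $1$, to $1/x_{i+1}$ on $(x_i,x_{i+1}]$ for $i<n$, and to zero after $x_n$. It is monotone and also gives the same answers. Its mass is at most $1+\sum_{i=1}^n(1-e^{-t_i})$. The ratio guarantee on this input, together with (10), gives
$$\sum_{i=1}^nG(t_i)\le r,\qquad\text{where }G(t)=e^t-1-r(1-e^{-t}).$$
The function $G$ is convex, with $G(\log r)=0$ and $G'(\log r)=r-1$. Therefore $(r-1)(L-n\log r)\le r$, that is,
$$n\ge\log_rN-\frac r{(r-1)\log r}.\qquad\blacksquare$$
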